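\documentclass[11pt]{article}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\J}[1]{\mathrm{J}_{#1}}
\newcommand{\R}[1]{\mathrm{R}_{#1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
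\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ball}{ball}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\allowdisplaybreaks

\title{\textsf{A sharp quantitative range theorem\\ for the Douglas--Rachford operator}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the Douglas--Rachford operator of two $3^*$ maximally monotone operators $A$ and $B$ on a Hilbert space. A theorem of Moursi says that each $w\in(\dom A-\dom B)\cap(\ran A+\ran B)$ is a limit of displacements $x-Tx$. With no further hypothesis, we determine how fast $w$ can be approached. The error is $O(1/r)$ on a ball of radius $r$, it is $O(n^{-1/4})$ after $n$ steps of $T+w$, and it is $O(n^{-1/2})$ after $n$ Halpern steps. These rates follow from three explicit inequalities, and a single pair of subdifferential operators gives equality in all three, for every radius, every relaxation sequence and every $n$. No deterministic resolvent method improves on the third inequality. We also obtain a rate of convergence to a minimal displacement vector that need not be attained. In convex minimization the asymptotic constants are bounded by the duality gap.
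\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 47H05, 47H09, 90C25; Secondary 47J26, 49N15, 90C60.

\noindent{\bfseries Keywords:} displacement map, Douglas--Rachford operator, duality gap, Haraux function, minimal displacement vector, range, sharp rate.}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\boxed{\text{$X$ is a real Hilbert space, and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\end{equation}
For a maximally monotone operator $C$ we write $\J{C}=(\Id+C)^{-1}$ and $\R{C}=2\J{C}-\Id$.

\begin{fact}[Minty \cite{Minty}]\label{f:minty}
If $C$ is maximally monotone, then each $x\in X$ has a unique representation $x=y+y^*$ with $(y,y^*)\in\gra C$. One has $\J{C}x=y$ and $\R{C}x=y-y^*$, and $\R{C}$ is nonexpansive.
\end{fact}

The Douglas--Rachford operator and its displacement map are the firmly nonexpansive maps
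\begin{equation}
\boxed{T=\Id-\J{A}+\J{B}\R{A},\qquad M=\Id-T=\tfrac12(\Id-\R{B}\R{A}).}
\end{equation}
Put $D=\dom A-\dom B$ and $R=\ran A+\ran B$. Since $M=\J{A}-\J{B}\R{A}=\J{A^{-1}}+\J{B^{-1}}\R{A}$, we have $\ran M\subseteq D\cap R$. Results in the opposite direction rest on the \emph{Haraux function} (see \cite{BH,CM})
\begin{equation}
H_C(c,c^*)=\sup_{(y,y^*)\in\gra C}\scal{c-y}{y^*-c^*}.
\end{equation}
For maximally monotone $C$, this function takes values in $[0,+\infty]$ and vanishes precisely on $\gra C$. The operator $C$ is called \emph{$3^*$ monotone} when $H_C$ is finite on $\dom C\times\ran C$. Subdifferential operators have this property. Extending finite-dimensional work of Bauschke, Hare and Moursi \cite{BHM}, Moursi \cite[Theorem~2.5]{Moursi} proved that
\begin{equation}\label{e:old}
\cran(\Id-T)=\overline{D\cap R}
\end{equation}
under each of the following hypotheses:
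\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=4em]
\item both $A$ and $B$ are $3^*$ monotone;
\item one of them is $3^*$ monotone and has domain $X$;
\item one of them is $3^*$ monotone and has range $X$.
\end{enumerate}
Define
\begin{equation}\label{e:Gamma}
\boxed{\begin{aligned}
\Gamma(z,w)&=\inf\big\{H_A(a,a^*)+H_B(b,b^*)\ \big|\ a+a^*=z,\ a-b=a^*+b^*=w\big\},\\
\gamma(w)&=\inf_{z\in X}\Gamma(z,w).
\end{aligned}}
\end{equation}
The strongest extension of \eqref{e:old} that we know in the literature is due to B\`ui \cite[Theorem~14]{Bui}, who used a lemma of Br\'ezis and Haraux \cite{BH}. In our notation it reads as follows: if $W\supseteq\ran M$ and $\gamma$ is finite on $W$, then $W$ and $\ran M$ have the same closure, and the same interior relative to their closed affine hull.

These theorems are qualitative. A point $w\in D\cap R$ may lie outside $\ran M$ \cite[Example~2.9]{Moursi}. Their statements then tell us neither how large $x$ must be for $Mx$ to be close to $w$, nor how much work it takes to find such an $x$. The known estimates for iterations without fixed points \cite{LRY,PR23} do not answer this by themselves, because they involve the distance to a point whose displacement is already accurate.

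\emph{Contribution.} We replace \eqref{e:old} by inequalities with best possible constants. They hold whenever $\gamma(w)<+\infty$, hence in all cases covered by \cite[Theorem~2.5]{Moursi} and \cite[Theorem~14]{Bui}. Suppose that $\Gamma=\Gamma(z,w)$ is finite, let $x_n=(T+w)^nz$, and let $(y_n)$ be the Halpern sequence of $\R{B}\R{A}+2w$ anchored at $z$. A special case of our main result, Theorem~\ref{t:main}, is
\begin{subequations}
\begin{align}
\dist\big(w,M(\ball(z;r))\big)&\le\tfrac12\big(\sqrt{r^2+4\Gamma}-r\big),\label{e:i1}\\
\sum_{k=0}^{n}\norm{Mx_k-w}^2&\le\Gamma\sum_{k=0}^{n}\binom{2k}{k}4^{-k},\label{e:i2}\\
\norm{My_n-w}^2&\le\frac{\Gamma}{n+1}.\label{e:i3}
\end{align}
\end{subequations}
Under any of (H1)--(H3), each of the three implies \eqref{e:old}. One pair of subdifferential operators gives equality in all of them, for all $r$ and $n$. Consequently, the worst-case error of the Douglas--Rachford iteration has order exactly $n^{-1/4}$, and no relaxation sequence in $[0,2]$ improves it. This contrasts with the classical order $n^{-1/2}$ for $w\in\ran M$. We also show that \eqref{e:i3} is exactly optimal among deterministic resolvent methods.

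The main new ingredients are Lemma~\ref{l:key}, which yields \eqref{e:i2}, and the extremal examples. The other ingredients are adapted from earlier work. Lemma~\ref{l:gap} is the computation of \cite[Lemma~2.1]{Moursi} with the square term retained. Estimate \eqref{e:i1} is of Br\o ndsted--Rockafellar type; compare \cite{BS}. The proof of \eqref{e:i3} uses the potential function behind the results of Lieder \cite{Lieder} and Kim \cite{Kim}, and our complexity bound uses the resisting oracle technique \cite{NY}; for both, see also \cite{PR22}. Sums of Bernoulli variables and the right shift were used by Cominetti, Soto and Vaisman \cite{CSV}, following Baillon and Bruck \cite{BB}, for a different problem: the $O(n^{-1/2})$ rate for self-maps of \emph{bounded} convex sets in normed spaces.

\emph{Organization and notation.} Section~\ref{s:2} contains the main theorem and the proofs of its optimality. Section~\ref{s:3} relates $\gamma$ to the duality gap in convex minimization. Section~\ref{s:4} treats the minimal displacement vector and closes with a version for finitely many operators. Sequences are indexed from $0$. We write $\ball(z;r)$ for the closed ball, and $\iota_V$, $N_V$, $P_V$ for the indicator function, normal cone operator and projector of a closed convex set $V$. Unexplained terminology is that of \cite{BC}.

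\section{Sharp estimates for the range of $\Id-T$}\label{s:2}

Fix a sequence $(\lambda_k)$ in $[0,2]$ and set
\begin{equation}
c_k=\lambda_k(2-\lambda_k),\quad
\sigma_n=\sum_{k<n}c_k,\quad
\rho_n=\frac2\pi\int_0^{\pi/2}\prod_{k<n}(1-c_k\sin^2\theta)\,d\theta,\quad
\kappa_n=\sum_{k<n}c_k\rho_k.
\end{equation}
Let $\xi_0,\xi_0',\xi_1,\xi_1',\dots$ be independent $\{0,1\}$-valued random variables, where $\xi_k$ and $\xi_k'$ have mean $\alpha_k=\lambda_k/2$. Put $Z_n=\sum_{k<n}\xi_k$ and $Z_n'=\sum_{k<n}\xi_k'$. Note that $c_k=4\alpha_k(1-\alpha_k)\in[0,1]$.

\begin{lemma}\label{l:prob}
For every $n\ge0$ we have:
\begin{enumerate}
\item $\rho_n=\PP(Z_n=Z_n')=\sum_j\PP(Z_n=j)^2$.
\item $\kappa_n=4\sum_{l=1}^n\PP(Z_n\ge l)\,\PP(Z_n<l)$.
\item $\kappa_n\le2\sqrt{\sigma_n/\pi}$.
\item $\rho_n\ge\binom{2n}{n}4^{-n}$, with equality if $\lambda_k\equiv1$.
\end{enumerate}
\end{lemma}

\begin{proof}
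The variable $\xi_k-\xi_k'$ takes each of the values $\pm1$ with probability $c_k/4$, and is $0$ otherwise.

(i): Its characteristic function is $1-c_k\sin^2(t/2)$. Apply Fourier inversion to $Z_n-Z_n'$ and substitute $t=2\theta$.

(ii): Conditioning on $Z_k-Z_k'$ gives
$\EE|Z_{k+1}-Z_{k+1}'|-\EE|Z_k-Z_k'|=\tfrac12c_k\PP(Z_k=Z_k')$.
Hence $\kappa_n=2\,\EE|Z_n-Z_n'|$. Now take expectations in
$|Z_n-Z_n'|=\sum_{l=1}^n|1_{\{Z_n\ge l\}}-1_{\{Z_n'\ge l\}}|$.

(iii): We may assume that $\sigma=\sigma_n>0$. Telescoping, the inequality $1-cs\ge(1-s)^c$ for $c\in[0,1]$ and $s\in[0,1)$, and integration by parts give
\[
\kappa_n=\frac2\pi\int_0^{\pi/2}\frac{1-\prod_{k<n}(1-c_k\sin^2\theta)}{\sin^2\theta}\,d\theta
\le\frac2\pi\int_0^{\pi/2}\frac{1-\cos^{2\sigma}\theta}{\sin^2\theta}\,d\theta
=\frac{4\sigma}\pi\int_0^{\pi/2}\cos^{2\sigma}\theta\,d\theta.
\]
Since $\cos\theta\le\exp(-\theta^2/2)$ on $[0,\pi/2]$, the last integral is at most $\frac12\sqrt{\pi/\sigma}$.

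(iv): Use $c_k\le1$ and Wallis' integral.
\end{proof}

The following lemma is the heart of the paper. The map in it need not have a fixed point.

\begin{lemma}\label{l:key}
Let $Q\colon X\to X$ be nonexpansive, let $\Gamma\in[0,+\infty)$, and suppose that
\begin{equation}\label{e:growth}
(\forall x\in X)\qquad\norm{Qx}^2\le\norm{x}^2+4\Gamma.
\end{equation}
Set $G=\frac12(\Id-Q)$, $x_0=0$ and $x_{k+1}=x_k-\lambda_kGx_k$. Then $\sum_{k<n}c_k\norm{Gx_k}^2\le\Gamma\kappa_n$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Fix $n$ and write $\varphi_k=\norm{Qx_k}^2-\norm{x_k}^2$, so that $\varphi_k\le4\Gamma$. Since $x_{k+1}=(1-\alpha_k)x_k+\alpha_kQx_k$, we have $\norm{x_{k+1}}^2=\norm{x_k}^2+\alpha_k\varphi_k-c_k\norm{Gx_k}^2$. Therefore
\begin{equation}\label{e:energy}
\sum_{k<n}c_k\norm{Gx_k}^2=\sum_{k<n}\alpha_k\varphi_k-\norm{x_n}^2.
\end{equation}
We shall bound $\norm{x_n}^2$ from below in a way that cancels most of the sum on the right.

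Call $k\in\{0,\dots,n-1\}$ a \emph{success} if $\xi_k=1$. For $l\ge1$, let $\mu_{l,k}$ be the probability that $k$ is the $l$-th largest success, and let $q_l=\PP(Z_n\ge l)$. For $0\le j<k\le n$, put $\beta_{j,k}=\alpha_j\prod_{j<i<k}(1-\alpha_i)$. Then
\begin{equation}\label{e:mu}
\sum_{k<n}\mu_{l,k}=q_l,\qquad
\sum_{l=1}^n\mu_{l,k}=\alpha_k,\qquad
\mu_{1,j}=\beta_{j,n},\qquad
\mu_{l+1,j}=\sum_{j<k<n}\mu_{l,k}\beta_{j,k}.
\end{equation}
For the last identity, split according to the position $k$ of the $l$-th largest success. That event depends only on $\xi_k,\dots,\xi_{n-1}$, while $\beta_{j,k}$ is the probability that $j$ is the largest success below $k$.

Because $x_0=0$, induction gives $x_k=\sum_{j<k}\beta_{j,k}Qx_j$. Define $u_l=\sum_{k<n}\mu_{l,k}Qx_k$. Then $u_{n+1}=0$, and \eqref{e:mu} yields
\begin{equation}\label{e:shift}
u_1=x_n\qquad\text{and}\qquad\sum_{k<n}\mu_{l,k}x_k=u_{l+1}.
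\end{equation}
Expanding $\norm{Qx_j-Qx_k}^2\le\norm{x_j-x_k}^2$, we obtain
\[
\tfrac12(\varphi_j+\varphi_k)\le\scal{Qx_j}{Qx_k}-\scal{x_j}{x_k}.
\]
Multiply by $\mu_{l,j}\mu_{l,k}$ and sum over $j,k<n$. By \eqref{e:mu} and \eqref{e:shift}, the result is
$q_l\sum_{k<n}\mu_{l,k}\varphi_k\le\norm{u_l}^2-\norm{u_{l+1}}^2$.
Summing over $l$ gives
\[
\sum_{l=1}^nq_l\sum_{k<n}\mu_{l,k}\varphi_k\le\norm{x_n}^2.
\]
We insert this into \eqref{e:energy} and use \eqref{e:mu} and Lemma~\ref{l:prob}(ii):
\[
\sum_{k<n}c_k\norm{Gx_k}^2
\le\sum_{l=1}^n(1-q_l)\sum_{k<n}\mu_{l,k}\varphi_k
\le4\Gamma\sum_{l=1}^nq_l(1-q_l)=\Gamma\kappa_n.\qedhere
\]
\end{proof}

Next we connect \eqref{e:growth} with the operators $A$ and $B$.

\begin{lemma}\label{l:gap}
If $C$ is maximally monotone and $c,c^*\in X$, then
\begin{equation}\label{e:H}
4H_C(c,c^*)=\sup_{x\in X}\big(\norm{\R{C}x-(c-c^*)}^2-\norm{x-(c+c^*)}^2\big).
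\end{equation}
Consequently, for all $x,z,w\in X$,
\begin{equation}\label{e:gap}
\norm{Mx-w}^2-\scal{x-z}{Mx-w}\le\Gamma(z,w).
\end{equation}
\end{lemma}

\begin{proof}
With $x=y+y^*$ as in Fact~\ref{f:minty}, the expression under the supremum equals $4\scal{c-y}{y^*-c^*}$. This proves \eqref{e:H}. If $(a,a^*,b,b^*)$ is admissible in \eqref{e:Gamma}, then $b+b^*=a-a^*$ and $b-b^*=z-2w$. Two applications of \eqref{e:H} give
\begin{align*}
\norm{\R{B}\R{A}x-(z-2w)}^2
&\le\norm{\R{A}x-(a-a^*)}^2+4H_B(b,b^*)\\
&\le\norm{x-z}^2+4H_A(a,a^*)+4H_B(b,b^*).
\end{align*}
The left side is $\norm{(x-z)-2(Mx-w)}^2$. Expand it and take the infimum over admissible quadruples.
\end{proof}

\begin{proposition}\label{p:finite}
Under any one of {\rm(H1)--(H3)}, the function $\gamma$ is finite on $D\cap R$.
\end{proposition}

\begin{proof}
We follow \cite[Proposition~2.4]{Moursi} and \cite[Remark~15]{Bui}. Write $w\in D\cap R$ as $w=a-b=a^*+b^*$, where $(a,a^*)\in\dom A\times\ran A$ and $(b,b^*)\in\dom B\times\ran B$. Under (H1), both $H_A(a,a^*)$ and $H_B(b,b^*)$ are finite. Now let $B$ be $3^*$ monotone. If $\dom B=X$, replace $a$ by a point of $A^{-1}a^*$ and then $b$ by $a-w$. If $\ran B=X$, replace $a^*$ by a point of $Aa$ and then $b^*$ by $w-a^*$. In both cases $H_A(a,a^*)=0$ and $H_B(b,b^*)<+\infty$. The two cases in which the hypothesis bears on $A$ are symmetric.
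\end{proof}

\begin{theorem}[the quantitative range theorem]\label{t:main}
Let $w\in X$ satisfy $\gamma(w)<+\infty$; under any one of {\rm(H1)--(H3)}, every $w\in D\cap R$ qualifies. Let $z\in X$ be such that $\Gamma=\Gamma(z,w)<+\infty$. Let $x_0=y_0\in X$, put $d=\norm{x_0-z}$, and define
\begin{equation}\label{e:iter}
x_{k+1}=x_k-\lambda_k(Mx_k-w),\qquad
y_{k+1}=\tfrac1{k+2}y_0+\tfrac{k+1}{k+2}(\R{B}\R{A}y_k+2w).
\end{equation}
Then, for all $r\ge0$ and $n\ge0$:
\begin{enumerate}
\item $\dist\big(w,M(\ball(z;r))\big)\le\frac12\big(\sqrt{r^2+4\Gamma}-r\big)$.
\item $\displaystyle\sum_{k=0}^nc_k\norm{Mx_k-w}^2\le\big(d+\sqrt{\Gamma\kappa_{n+1}}\big)^2$. If $\sigma_{n+1}>0$, then also
\begin{equation}\label{e:last}
\norm{Mx_n-w}\le\frac{d}{\sqrt{\sigma_{n+1}}}+\frac{\sqrt{2\Gamma}}{(\pi\sigma_{n+1})^{1/4}}.
\end{equation}
\item $\displaystyle\norm{My_n-w}\le\frac{d}{n+1}+\sqrt{\frac{\Gamma}{n+1}}$.
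\end{enumerate}
In particular $w\in\cran(\Id-T)$, so that each of {\rm(H1)--(H3)} implies \eqref{e:old}.
\end{theorem}

\begin{proof}
The assertion about (H1)--(H3) is Proposition~\ref{p:finite}. Set $G=M(\cdot+z)-w$ and $Q=\Id-2G$. Then $Q$ is nonexpansive, and \eqref{e:gap} says that $Q$ satisfies \eqref{e:growth}.

(i): If $\Gamma=0$, then $Q0=0$ and $Mz=w$. Otherwise let $\beta=r/\sqrt{r^2+4\Gamma}<1$. By \eqref{e:growth}, the contraction $\beta Q$ maps $\ball(0;r)$ into itself. Its fixed point $x\in\ball(0;r)$ satisfies
$2\norm{Gx}=(1-\beta)\norm{Qx}\le\sqrt{r^2+4\Gamma}-r$.

(ii): Let $(x_k')$ obey the same recursion as $(x_k)$, with $x_0'=z$. Lemma~\ref{l:key}, applied to $(x_k'-z)$, gives $\sum_{k\le n}c_k\norm{Mx_k'-w}^2\le\Gamma\kappa_{n+1}$. Since $M$ is firmly nonexpansive,
\begin{equation}\label{e:two}
\norm{x_{k+1}-x_{k+1}'}^2\le\norm{x_k-x_k'}^2-c_k\norm{Mx_k-Mx_k'}^2,
\end{equation}
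and so $\sum_{k\le n}c_k\norm{Mx_k-Mx_k'}^2\le d^2$. Minkowski's inequality proves the first claim. Next, with $s_k=x_k-z$,
\[
\norm{s_{k+1}-Qs_{k+1}}\le\norm{s_{k+1}-Qs_k}+\norm{s_k-s_{k+1}}=\norm{s_k-Qs_k},
\]
because $s_{k+1}$ lies on the segment from $s_k$ to $Qs_k$. Thus $\norm{Mx_k-w}$ is nonincreasing, and \eqref{e:last} follows from the first claim and Lemma~\ref{l:prob}(iii).

(iii): Put $t_k=y_k-y_0$, $g_k=My_k-w$ and $E_k=(k+1)\big(k\norm{g_k}^2+\scal{t_k}{g_k}\big)$. For $k\ge1$ we have $(k+1)t_k=k(t_{k-1}-2g_{k-1})$, which can be written in the two forms
\[
k(t_k-t_{k-1})=-t_k-2kg_{k-1},\qquad(k+1)(t_k-t_{k-1})=-t_{k-1}-2kg_{k-1}.
\]
Using firm nonexpansiveness of $M$ and then these two identities, we find
\begin{align*}
0&\le k(k+1)\big(\scal{t_k-t_{k-1}}{g_k-g_{k-1}}-\norm{g_k-g_{k-1}}^2\big)\\
&=-(k+1)\scal{t_k+2kg_{k-1}}{g_k}+k\scal{t_{k-1}+2kg_{k-1}}{g_{k-1}}-k(k+1)\norm{g_k-g_{k-1}}^2\\
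&=E_{k-1}-E_k.
\end{align*}
Hence $E_n\le E_0=0$, that is, $n\norm{g_n}^2+\scal{y_n-y_0}{g_n}\le0$. Adding \eqref{e:gap} at $x=y_n$ gives $(n+1)\norm{g_n}^2\le\Gamma+d\norm{g_n}$, which implies (iii).

Finally, let $r\to+\infty$ in (i) and recall that $\ran M\subseteq D\cap R$.
\end{proof}

The auxiliary point $z$ disappears in the limit.

\begin{corollary}\label{c:asymp}
Let $\gamma(w)<+\infty$, let $\lambda_k\equiv1$, and define $(x_n)$ and $(y_n)$ by \eqref{e:iter} from any starting point. Then
\begin{align*}
\limsup_{r\to+\infty}\,r\dist\big(w,M(\ball(0;r))\big)&\le\gamma(w),&
\limsup_{n\to\infty}\,n\norm{My_n-w}^2&\le\gamma(w),\\
\liminf_{n\to\infty}\sqrt{\pi n}\,\norm{Mx_n-w}^2&\le\gamma(w),&
\limsup_{n\to\infty}\sqrt{\pi n}\,\norm{Mx_n-w}^2&\le2\gamma(w).
\end{align*}
\end{corollary}

\begin{proof}
Theorem~\ref{t:main} gives the four bounds with any finite $\Gamma=\Gamma(z,w)$ in place of $\gamma(w)$. For the first, use $\ball(z;r-\norm z)\subseteq\ball(0;r)$ and $\frac12(\sqrt{r^2+4\Gamma}-r)\le\Gamma/r$. For the lower limit, compare the sum in Theorem~\ref{t:main}(ii) with $\sum_{k=1}^n(\pi k)^{-1/2}\sim2\sqrt{n/\pi}$, using Lemma~\ref{l:prob}(iii). Now take the infimum over $z$.
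\end{proof}

\begin{remark}[the range of $T$]
Since $\R{B^{-1}}=-\R{B}$, the displacement map of the pair $(A,B^{-1})$ is $T$ itself. Applying Theorem~\ref{t:main} to that pair therefore sharpens the formulae for $\cran T$ in \cite[Theorem~2.6]{Moursi} in the same way.
\end{remark}

We turn to optimality. Subdifferential operators are always those of proper lower semicontinuous convex functions. We need the following characterization.

\begin{fact}[Moreau \cite{Moreau}]\label{f:moreau}
A nonexpansive map $X\to X$ that is the gradient of a convex function is the resolvent of a subdifferential operator.
\end{fact}

\begin{example}[simultaneous equality]\label{ex:shift}
Let $(e_j)$ be an orthonormal sequence in a real Hilbert space $Y$. Let $S$ be the linear isometry of $Y$ that satisfies $Se_j=e_{j+1}$ and fixes every vector orthogonal to all the $e_j$. Set $X=Y\times Y$, $\Delta=\{(p,p)\mid p\in Y\}$ and $A=N_\Delta$. There is a subdifferential operator $B$ with
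\begin{equation}\label{e:RB}
\R{B}(p,q)=(e_0+Sq,\,S^*p).
\end{equation}
The pair $(A,B)$ satisfies {\rm(H1)}, $0\in D\cap R$, and $\Gamma(0,0)=\gamma(0)=\frac14$. Take $w=z=x_0=y_0=0$. Then, for all $r$, $n$ and $(\lambda_k)$:
\begin{enumerate}
\item $\dist\big(0,M(\ball(0;r))\big)=\frac12\big(\sqrt{r^2+1}-r\big)$.
\item $\norm{Mx_n}^2=\frac14\rho_n\ge\frac14\binom{2n}{n}4^{-n}$; hence $\sum_{k\le n}c_k\norm{Mx_k}^2=\frac14\kappa_{n+1}$.
\item $\norm{My_n}^2=\frac1{4(n+1)}$.
\end{enumerate}
\end{example}

\begin{proof}
The linear map $L(p,q)=(Sq,S^*p)$ is self-adjoint and $\norm L\le1$. Put $e=(e_0,0)$. Fact~\ref{f:moreau} applies to $x\mapsto\frac12(x+Lx+e)$ and produces $B$. As $Le=0$, we have $\J{B}(-e)=0$ and $\J{B}e=e$, so $0\in\dom B\cap\ran B$. Since $(0,0)\in\gra A$, it follows that $0\in D\cap R$. Moreover $e\perp\ran L$, so \eqref{e:H} gives
\[
4H_B(0,0)=\sup_{x\in X}\big(1+\norm{Lx}^2-\norm x^2\big)=1.
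\]
Thus $\Gamma(0,0)\le\frac14$. From $\R{A}(p,q)=(q,p)$ we get
\begin{equation}\label{e:Mshift}
\R{B}\R{A}(p,q)=(e_0+Sp,\,S^*q),\qquad M(p,q)=\tfrac12(p-Sp-e_0,\ q-S^*q).
\end{equation}
By \eqref{e:gap}, $\Gamma(0,0)\ge\norm{M0}^2=\frac14$.

(i): If $\norm{(p,q)}\le r$, then
\[
2\norm{M(p,q)}\ge\norm{e_0+Sp}-\norm p=\sqrt{1+\norm p^2}-\norm p\ge\sqrt{1+r^2}-r.
\]
Theorem~\ref{t:main}(i) supplies the reverse inequality. Corollary~\ref{c:asymp} now shows that $\gamma(0)\ge\frac14$.

(ii): By \eqref{e:Mshift} and induction,
\[
Mx_n=-\tfrac12\Big(\prod_{k<n}\big((1-\alpha_k)\Id+\alpha_kS\big)e_0,\ 0\Big)
=-\tfrac12\Big(\sum_j\PP(Z_n=j)e_j,\ 0\Big).
\]
Apply Lemma~\ref{l:prob}(i) and (iv).

(iii): For each $p\in Y$ we have $\scal{e_0+Sp-p}{e_0+\dots+e_n}=1-\scal{p}{e_n}$. By Cauchy--Schwarz,
\begin{equation}\label{e:perp}
p\perp e_n\quad\Longrightarrow\quad\norm{M(p,q)}^2\ge\frac1{4(n+1)}.
\end{equation}
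The first component of $y_n$ lies in the span of $e_0,\dots,e_{n-1}$. Combine \eqref{e:perp} with Theorem~\ref{t:main}(iii).
\end{proof}

\begin{remark}\label{r:sharp}
Replacing $e_0$ by $2\sqrt\Gamma\,e_0$ in \eqref{e:RB} gives equality in \eqref{e:i1}--\eqref{e:i3} for any prescribed $\Gamma>0$. Since $\binom{2n}{n}4^{-n}\sim(\pi n)^{-1/2}$, the three bounds in Corollary~\ref{c:asymp} with right side $\gamma(w)$ are attained, and no sequence $(\lambda_k)$ in $[0,2]$ guarantees a better order than $n^{-1/4}$. In the remaining bound, the best factor in front of $\gamma(w)$ lies in $[1,2]$; we have not determined it.
\end{remark}

Varying the sequence $(e_j)$ shows that \eqref{e:i3} cannot be improved by changing the algorithm. A \emph{deterministic $n$-step method} is a rule that produces $u_0,\dots,u_n\in X$, where each $u_k$ is an arbitrary function of $\J{B}u_0,\dots,\J{B}u_{k-1}$. The rule may use complete knowledge of $A$, $z$, $w$ and $\Gamma(z,w)$. The Halpern scheme in \eqref{e:iter} is such a method, with $u_k=\R{A}y_k$ for $k<n$ and $u_n=y_n$.

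\begin{proposition}\label{p:oracle}
Let $Y$ be infinite-dimensional, $X=Y\times Y$ and $A=N_\Delta$. For every deterministic $n$-step method there is a subdifferential operator $B$ such that $0\in D\cap R$, $\Gamma(0,0)=\frac14$, and
\[
\norm{Mu_n}^2\ge\frac{\Gamma(0,0)}{n+1}.
\]
\end{proposition}

\begin{proof}
We construct $(e_j)$ while the method runs. When it produces $u_k=(p_k,q_k)$ with $k<n$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to $p_0,q_0,\dots,p_k,q_k$. Return the value $\frac12(u_k+r_k)$, where
\[
r_k=\Big(e_0+q_k+\sum_{j<k}\scal{q_k}{e_j}(e_{j+1}-e_j),\ \ p_k+\sum_{j<k}\scal{p_k}{e_{j+1}-e_j}e_j\Big).
\]
Once $u_n=(p_n,q_n)$ is produced, extend the orthonormal family by vectors $e_n,e_{n+1},\dots$ orthogonal to all the $p_k$ and $q_k$, $k\le n$. Let $S$ and $B$ be as in Example~\ref{ex:shift} for this sequence. Then
\[
Sq=q+\sum_j\scal{q}{e_j}(e_{j+1}-e_j),\qquad S^*p=p+\sum_j\scal{p}{e_{j+1}-e_j}e_j.
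\]
Since $p_k,q_k\perp e_j$ for $j\ge k$, we have $r_k=\R{B}u_k$. Hence the returned values were exactly $\J{B}u_k$, and $u_n$ is the output of the method for $B$. Now apply \eqref{e:perp}.
\end{proof}

The last example of this section shows that the rates belong to the set $D\cap R$ itself. No rate at all holds on its closure.

\begin{example}
Let $\varepsilon\colon[0,+\infty)\to(0,+\infty)$ tend to $0$ at $+\infty$. There are subdifferential operators $A,B$ on $\ell^2$, a point $w\in\overline{D\cap R}$, and radii $r_j\to+\infty$ such that $\dist\big(w,M(\ball(0;r_j))\big)\ge\varepsilon(r_j)$ for all $j$.
\end{example}

\begin{proof}
Choose $r_j\ge j+1$ with $\varepsilon(r_j)\le2^{-j-1}$. Let $A$ be diagonal with entries $\nu_j=2^{-j-1}/r_j$, let $B=0$, and let $w=(2^{-j})_j$. Then $D\cap R=\ran A$ is dense, and $M$ is diagonal with entries $\nu_j/(1+\nu_j)$. If $\norm x\le r_j$, the $j$-th coordinate of $w-Mx$ is at least $2^{-j}-\nu_jr_j=2^{-j-1}$.
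\end{proof}

\section{The case $(A,B)=(\partial f,\partial g)$ and the duality gap}\label{s:3}

In this section
\begin{equation}
\boxed{\text{$(A,B)=(\partial f,\partial g)$, where $f$ and $g$ are proper, lower semicontinuous and convex.}}
\end{equation}
Put $E=(\dom f-\dom g)\cap(\dom f^*+\dom g^*)$. By \cite[Theorem~3.3(i)]{Moursi}, $\cran(\Id-T)=\overline E$. For $w\in E$, consider the primal and dual objective functions
\[
\Phi_w(a)=f(a)+g(a-w)-\scal{a}{w},\qquad
\Psi_w(a^*)=-f^*(a^*)-g^*(w-a^*)+\scal{a^*-w}{w}.
\]
Each is finite somewhere, because $w\in E$. Let $\delta(w)=\inf\Phi_w-\sup\Psi_w$. In particular, $\delta(0)$ is the Fenchel duality gap for the problem of minimizing $f+g$.

\begin{theorem}\label{t:fg}
Let $w\in E$. Then:
\begin{enumerate}
\item $\Gamma(a+a^*,w)\le\Phi_w(a)-\Psi_w(a^*)$ for all $a,a^*\in X$. Hence $\gamma(w)\le\delta(w)<+\infty$, and Theorem~\ref{t:main} applies to $w$.
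\item For $x\in X$ and $x_n=(T+w)^nx$,
\[
\liminf_{n\to\infty}\sqrt{\pi n}\,\norm{x_n-x_{n+1}}^2\le\delta(w),\qquad
\limsup_{n\to\infty}\sqrt{\pi n}\,\norm{x_n-x_{n+1}}^2\le2\delta(w).
\]
\end{enumerate}
In particular, if the primal and dual problems are both feasible, that is, if $0\in E$, then $\norm{T^nx-T^{n+1}x}=O(n^{-1/4})$. If in addition the duality gap is zero, then $\norm{T^nx-T^{n+1}x}=o(n^{-1/4})$.
\end{theorem}

\begin{proof}
(i): For $(y,y^*)\in\gra\partial f$ we have $\scal{y}{y^*}=f(y)+f^*(y^*)$. Therefore
\[
\scal{a-y}{y^*-a^*}=\big(\scal{a}{y^*}-f^*(y^*)\big)+\big(\scal{y}{a^*}-f(y)\big)-\scal{a}{a^*}.
\]
This gives the classical bound $H_{\partial f}(a,a^*)\le f(a)+f^*(a^*)-\scal{a}{a^*}$ of \cite{BH}. Add the corresponding bound for $g$ at $(b,b^*)=(a-w,w-a^*)$, and note that $\scal{a}{a^*}+\scal{b}{b^*}=\scal{a}{w}+\scal{a^*-w}{w}$.

(ii): Since $x_n-x_{n+1}=Mx_n-w$, this follows from (i) and Corollary~\ref{c:asymp}.
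\end{proof}

Neither of the two final assertions can be improved.

\begin{example}[positive gap]\label{ex:pos}
Let $Y=\ell^2$, with standard basis $(e_j)$ and right shift $S$. On $X=Y\times Y$ set
\[
V=\{(p,q)\mid q=S^*p\},\qquad f=\iota_\Delta,\qquad g(p,q)=\tfrac12\big|\scal{p}{e_0}-\tfrac12\big|+\iota_V(p,q).
\]
Then $0\in E$, $\delta(0)=\Phi_0(0)-\Psi_0(0)=\frac14$, and $\norm{T^n0-T^{n+1}0}^2=\delta(0)\binom{2n}{n}4^{-n}$ for all $n$.
\end{example}

\begin{proof}
We have the orthogonal decomposition $V=\RR(e_0,0)\oplus V_0$, where $V_0=\{(Sy,y)\mid y\in Y\}$. The only fixed point of $S^*$ is $0$. Hence $\Delta\cap V=\{0\}$ and $\inf\Phi_0=\Phi_0(0)=\frac14$. The function $g$ is invariant under translations by $V_0$, so $\dom g^*\subseteq V_0^\perp=\{(p,q)\mid q=-S^*p\}$. This subspace meets $\dom f^*=\{(p,-p)\mid p\in Y\}$ only at $0$. Thus $\sup\Psi_0=\Psi_0(0)=\inf f+\inf g=0$.

The proximal point of $t\mapsto\frac12|t-\frac12|$ at $0$ is $\frac12$, and $P_{V_0}(0,p)=\frac12(Sp,p)$. Therefore $\J{B}(0,p)=\frac12(e_0+Sp,p)$ and $\R{B}\R{A}(p,0)=(e_0+Sp,0)$. By \eqref{e:Mshift}, the orbit of $0$ is the one in Example~\ref{ex:shift}(ii) with $\lambda_k\equiv1$.
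\end{proof}

\begin{example}[zero gap]
Let $(\varepsilon_n)$ decrease to $0$. There are $f$ and $g$ with $0\in E$ and $\delta(0)=0$ such that $\norm{T^n0-T^{n+1}0}^2\ge\varepsilon_n\binom{2n}{n}4^{-n}$ for all $n$.
\end{example}

\begin{proof}
Let $Y$ be the space of square summable arrays $p=(p_{i,j})_{0\le j\le i}$, and let $s_i=2\sqrt{\varepsilon_i-\varepsilon_{i+1}}$. On $X=Y\times Y$ set
\[
V=\{(p,q)\mid p_{i,j+1}=q_{i,j}\text{ whenever }j<i\},\quad f=\iota_\Delta,\quad
g(p,q)=\tfrac12\sum_i(p_{i,0}-s_i)^2+\iota_V(p,q).
\]
Then $\Psi_0(0)=\inf f+\inf g=0$. Taking $p_{i,j}=s_i$ for $i<m$, and $p_{i,j}=0$ otherwise, gives $\Phi_0(p,p)=2\varepsilon_m\to0$. Hence $0\in E$ and $\delta(0)=0$.

The map $\R{B}\R{A}$ acts on each row $i$ separately. As in Example~\ref{ex:pos}, it sends a row $((p_0,\dots,p_{i-1},0),0)$ to $((s_i,p_0,\dots,p_{i-1}),0)$. For $i\ge n$, the computation in Example~\ref{ex:shift}(ii) therefore shows that row $i$ of $MT^n0$ has squared norm $\frac14s_i^2\binom{2n}{n}4^{-n}$. Sum over $i\ge n$.
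\end{proof}

\section{Rates of convergence to the minimal norm vectors}\label{s:4}

We return to general maximally monotone $A$ and $B$. The sets $\cran M$, $\overline D$ and $\overline R$ are convex, so we may define
\begin{equation}
v=P_{\cran M}(0),\qquad v_D=P_{\overline D}(0),\qquad v_R=P_{\overline R}(0).
\end{equation}
It is classical that $T^nx/n\to-v$ and $T^nx-T^{n+1}x\to v$ \cite{BR,Pazy}. When $v\neq0$, Theorem~\ref{t:main} concerns the map $T+v$, whose use requires knowing $v$. The next theorem gives the same order for the iterates of $T$ itself. It does not assume that $v\in\ran M$.

\begin{theorem}\label{t:v}
Suppose that $\Gamma=\Gamma(z,v)<+\infty$ for some $z\in X$. Let $x\in X$ and $d=\norm{x-z}$. Then, for $n\ge1$:
\begin{enumerate}
\item $\norm{T^nx+nv-z}^2\le d^2+2n\Gamma$.
\item $\displaystyle\norm{T^nx-T^{n+1}x-v}^2\le\norm{T^nx-T^{n+1}x}^2-\norm v^2\le\frac{10d^2}{n+1}+\frac{40\Gamma}{\sqrt n}$.
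\end{enumerate}
\end{theorem}

\begin{proof}
For $y\in X$ put $h(y)=\scal{v}{My-v}$ and $\eta(y)=\norm{My}^2-\norm v^2$. The projection theorem and the nonexpansiveness of $T$ give
\begin{equation}\label{e:eta}
h(y)\ge0,\qquad\eta(y)=\norm{My-v}^2+2h(y),\qquad\eta(Ty)\le\eta(y).
\end{equation}
This proves the first inequality in (ii). Write $x_k=T^kx$, $u_k=Mx_k-v$ and $s_k=x_k+kv-z$.

(i): We have $s_{k+1}=s_k-u_k$, so \eqref{e:gap} yields
\[
\norm{s_{k+1}}^2=\norm{s_k}^2-2\scal{x_k-z}{u_k}-2kh(x_k)+\norm{u_k}^2\le\norm{s_k}^2+2\Gamma-2kh(x_k).
\]
Summing gives the following strengthening of (i):
\begin{equation}\label{e:s}
\norm{s_n}^2+\sum_{k<n}2kh(x_k)\le d^2+2n\Gamma.
\end{equation}

(ii): Let $m=\lceil\sqrt n/2\rceil$ and $\ell=n-m+1$. Then $\sqrt n/2\le m\le\sqrt n$ and $\ell\ge(n+1)/2$. The operator $mM$ is maximally monotone, so Fact~\ref{f:minty} provides $x'$ with $x'=z-mMx'$. Put $u'=Mx'-v$. Inequality \eqref{e:gap} at $x'$ gives $m\scal{Mx'}{u'}\le\Gamma$, that is, $\norm{u'}^2+h(x')\le\Gamma/m$. By \eqref{e:eta},
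\[
(\forall j\ge0)\qquad\norm{MT^jx'-v}^2\le\eta(x')\le2\Gamma/m.
\]
Moreover $x_m-x'=s_m+mu'$. Arguing as in \eqref{e:two} and then using \eqref{e:s}, we get
\[
\sum_{j\ge0}\norm{Mx_{m+j}-MT^jx'}^2\le\norm{x_m-x'}^2\le2\norm{s_m}^2+2m^2\norm{u'}^2\le2d^2+6m\Gamma.
\]
The last two displays imply that
\[
\sum_{k=m}^n\norm{u_k}^2\le4d^2+12m\Gamma+4\ell\Gamma/m.
\]
On the other hand, \eqref{e:s} with $n+1$ in place of $n$ gives
\[
\sum_{k=m}^n2h(x_k)\le\big(d^2+2(n+1)\Gamma\big)/m\le d^2+4\ell\Gamma/m.
\]
Add these two estimates and use \eqref{e:eta}:
\[
\eta(x_n)\le\frac1\ell\sum_{k=m}^n\eta(x_k)\le\frac{5d^2+12m\Gamma}{\ell}+\frac{8\Gamma}m
\le\frac{10d^2}{n+1}+\frac{24\Gamma}{\sqrt n}+\frac{16\Gamma}{\sqrt n}.\qedhere
\]
\end{proof}

\begin{remark}
Under any one of (H1)--(H3), Theorem~\ref{t:v} applies as soon as $v\in D\cap R$, which is automatic if $D\cap R$ is closed. For $(A,B)=(\partial f,\partial g)$ it suffices that $v\in E$.

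The order in (ii) is optimal also when $v\ne0$. To see this, take $(A,B)$ from Example~\ref{ex:shift} and pass to $(A\times N_{\{1\}},B\times N_{\{0\}})$ on $X\times\RR$. The new displacement map is $(x,t)\mapsto(Mx,1)$. Its minimal displacement vector is $(0,1)$, which lies in the new set $D\cap R$. Starting from $0$, the left side of (ii) equals $\frac14\binom{2n}{n}4^{-n}$. We do not claim that the constants $10$ and $40$ are best possible.
\end{remark}

We can now attach a rate to the limits of differences in \cite[Proposition~4.15]{Moursi}. We keep the assumption $v=v_D+v_R$ made there; sufficient conditions are listed in \cite[Corollary~4.13]{Moursi}.

\begin{corollary}
In the setting of Theorem~\ref{t:v}, suppose that $v=v_D+v_R$. Then, for $n\ge1$,
\[
\norm{\J{A}T^nx-\J{A}T^{n+1}x-v_R}^2+\norm{\J{A^{-1}}T^nx-\J{A^{-1}}T^{n+1}x-v_D}^2
\le\frac{10d^2}{n+1}+\frac{40\Gamma}{\sqrt n}.
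\]
\end{corollary}

\begin{proof}
Let $y=T^nx$, $p=\J{A}y-\J{A}Ty$ and $q=\J{A^{-1}}y-\J{A^{-1}}Ty$. The definition of $T$ gives
\[
p=\J{A^{-1}}Ty+\J{B^{-1}}\R{A}y\in R,\qquad q=\J{A}Ty-\J{B}\R{A}y\in D.
\]
Also $p+q=My$, and $\scal pq\ge0$ because $A$ is monotone. We always have $\scal{v_D}{v_R}=0$ \cite[Proposition~4.9(v)]{Moursi}. By the projection theorem,
\[
\norm{p-v_R}^2+\norm{q-v_D}^2\le\norm p^2-\norm{v_R}^2+\norm q^2-\norm{v_D}^2\le\norm{My}^2-\norm v^2.
\]
Apply Theorem~\ref{t:v}(ii).
\end{proof}

Our final result extends the main theorem to any finite number of reflections. For $m=2$, the set $W$ below is $D\cap R$.

\begin{proposition}
Let $A_1,\dots,A_m$ be maximally monotone and $3^*$ monotone on $X$. Set $\mathbf R=\R{A_m}\cdots\R{A_1}$ and $\mathbf M=\frac12(\Id-\mathbf R)$. Let $W$ be the set of all sums $w=a_1^*+\dots+a_m^*$ for which
\[
(a_i,a_i^*)\in\dom A_i\times\ran A_i\quad(1\le i\le m),\qquad
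a_{i+1}+a_{i+1}^*=a_i-a_i^*\quad(1\le i<m).
\]
For each such representation, Theorem~\ref{t:main}{\rm(i)--(iii)} hold with $(\mathbf M,\mathbf R)$ in place of $(M,\R{B}\R{A})$, with $z=a_1+a_1^*$, and with $\Gamma=\sum_iH_{A_i}(a_i,a_i^*)<+\infty$. Consequently $\cran\mathbf M=\overline W$.
\end{proposition}

\begin{proof}
The constraints give $a_m-a_m^*=z-2w$. Applying \eqref{e:H} once for each $A_i$, we obtain
\[
(\forall x\in X)\qquad\norm{\mathbf Rx-(z-2w)}^2\le\norm{x-z}^2+4\Gamma.
\]
This is \eqref{e:gap} for $\mathbf M$. The proofs of Theorem~\ref{t:main}(i)--(iii) used only that inequality and firm nonexpansiveness, so they apply unchanged. In particular $W\subseteq\cran\mathbf M$. Conversely, given $x\in X$, use Fact~\ref{f:minty} to write $\R{A_{i-1}}\cdots\R{A_1}x=a_i+a_i^*$ with $(a_i,a_i^*)\in\gra A_i$. The constraints then hold, and $\mathbf Mx=\sum_ia_i^*\in W$.
\end{proof}

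\end{document}
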